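# The Number of Clusters in the Most Probable Partition of a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a Dirichlet process mixture is known to miscount the components of a finite mixture. We ask whether its most probable partition counts them correctly, in the standard model with unknown means and variances. The answer is negative even for arbitrarily well separated components. For $N$ samples from two separated Gaussians with a common variance, this partition has $N^{1/5}$ clusters, up to logarithmic factors. For equally spaced, well separated components on the line we find a sharp dichotomy. The count is correct if each end component outweighs its neighbor by a factor greater than $e^4$, and it grows like $N^{1/5}$ if either factor is smaller than $e^4$. A single Gaussian is counted correctly. The proofs treat the posterior as a code length and compare it with a relaxed compression problem.

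## I. Introduction

Dirichlet process mixtures are widely used for clustering when the number of groups is unknown. They produce a posterior distribution over partitions of the data. A standard summary of this distribution is its mode, the maximum a posteriori (MAP) partition. We study whether the MAP partition has the right number of clusters when the data really come from a finite Gaussian mixture.

Miller and Harrison [2], [3] proved that the posterior on the number of clusters is inconsistent, and Alamichel et al. [4] extended this to other priors. Those results do not describe the mode. Rajkowski [5] analyzed the mode when the within-cluster covariance is fixed. He found its limit for data with bounded support, showed that two strongly overlapping Gaussians can score better as one cluster, and left the limit theory for unbounded data open. For unknown covariances, Noble and Rajkowski [6] computed the limiting score of a fixed partition of the sample space. The same score underlies cross-entropy clustering [7].

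These results leave the basic case undecided. Gaussian data are unbounded, variances are usually unknown, and the MAP partition competes against partitions with any number of clusters. To our knowledge, its number of clusters in this model has not been determined even for a single Gaussian.

We determine it for $J$ equally spaced, well separated Gaussians on the line, with a common variance and weights $w_1,\dots,w_J$. For $J\ge2$ let
$$\rho=\min\{w_1/w_2,\;w_J/w_{J-1}\}.$$
If $J=1$ or $\rho>e^4$, the MAP partition has exactly $J$ clusters with probability tending to one. If $\rho<e^4$, it has $N^{1/5}$ clusters up to logarithmic factors. The second case includes all weights when $J=2$. The cause is that cutting a mixture into cells can shrink a fitted variance. The fitted tail is then too light, and samples in that tail are described more cheaply by many thin clusters.

The method comes from Ma [1], who views clustering as data compression, relaxes the memberships, separates the objective by linearization and multipliers, and controls the resulting gap by concentration. We do not use the theorem of [1], since we need a bound that is uniform in the number of clusters.

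Other ingredients also have precedents. The bias of classification likelihood estimates is classical [8]. Tails decide whether an entropy-constrained quantizer is finite [9], and the cost of a thin cell is the constant of Gish and Pierce [10]. Lemma III.5 combines the no-hypercompression argument [11] with Walker's summation of powers of prior masses [12].

Section II turns the posterior into a code length, and Section III compares it with a population problem. Section IV analyzes that problem, and Section V derives the number of clusters. Section VI gives a numerical example, and Section VII concludes.

*Notation:* Logarithms are natural, and $L=\log N$. The density of $\mathcal N(\mu,v)$ is $f_{\mu,v}$, and $\phi=f_{0,1}$. The symbol $\tilde O$ hides powers of $L$. Positive constants $c,C$ may change from line to line.

## II. Clustering Criterion

The samples $x_1,\dots,x_N$ are independent with density
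$$p=\sum_{j=1}^Jp_j,\qquad p_j(x)=w_j\phi(x-\theta_j),\qquad \theta_j=j\Delta,\qquad w_j>0 .$$
We write $\mathbb E$ and $P$ for expectation and probability under $X\sim p$. Let $Z$ be the component of $X$, let $\xi=X-\theta_Z$, and let $\psi=\log p$. Then $\psi''(x)=-1+\operatorname{Var}(\theta_Z\mid X=x)\ge-1$.

The model is a Dirichlet process mixture of Gaussians with concentration $\alpha$. Under its base measure $\Pi$, the variance $v$ is inverse gamma with shape $\nu$ and scale $\beta$, and $\mu\mid v\sim\mathcal N(\mu_0,v/\kappa)$. The hyperparameters are arbitrary and fixed. This class of priors is closed under affine maps, so our choice of origin and unit variance loses nothing.

The posterior probability of a partition $\mathcal C$ is proportional to
$$Q(\mathcal C)=\prod_{S\in\mathcal C}\Lambda(S),\qquad \Lambda(S)=\alpha(|S|-1)!\,M(S),\qquad M(S)=\int\prod_{n\in S}f_{\mu,v}(x_n)\,d\Pi .$$
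Let $K_N$ be the number of clusters in any maximizer. We reformulate the maximization in four steps.

The first step produces a code length. For a set $S$ of size $m$, define
$$m\tilde v_S=\min_\mu\Big\{2\beta+\kappa(\mu-\mu_0)^2+\sum_{n\in S}(x_n-\mu)^2\Big\},$$
and let $\tilde\mu_S$ be the minimizer. Conjugacy gives
$$M(S)=(2\pi)^{-m/2}\sqrt{\frac{\kappa}{\kappa+m}}\;\frac{\beta^\nu\,\Gamma(\nu+m/2)}{\Gamma(\nu)}\,(m\tilde v_S/2)^{-\nu-m/2}.$$
By Stirling's formula,
$$\log\Lambda(S)=m\log\frac me-\frac m2\log(2\pi e\tilde v_S)-\nu\log\tilde v_S-\frac32\log m+O(1).\tag{1}$$
Almost surely, for large $N$, all samples lie in $[-L,L]$. Every $S$ then satisfies
$$|\tilde\mu_S|\le L,\qquad 2\beta/N\le2\beta/m\le\tilde v_S\le2L^2.\tag{2}$$
The MAP partition minimizes the redundancy
$$R(\mathcal C)=-\frac1N\log\frac{Q(\mathcal C)}{(N/e)^N\prod_np(x_n)}.$$
For $K$ clusters, (1) shows that $R$ equals $\sum_S\frac{|S|}N\big[\log\frac N{|S|}+\frac12\log\tilde v_S\big]$, up to $O(KL/N)$ and terms independent of $\mathcal C$. This is half the objective of [1].

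The second step separates the samples. A *code* is a finite list of functions $g_c=q_cf_{\mu_c,v_c}$ with $q_c>0$, and we write $g=\max_cg_c$. It is *normalized* if $\sum_cq_c\le1$. We use $m\log(m/N)\ge m\log q+m-Nq$ and the tangent bound $\log\tilde v\le\log v+\tilde v/v-1$. For every code and every partition $S_1,\dots,S_K$, these give
$$R(\mathcal C)\le\frac1N\sum_c\sum_{n\in S_c}\log\frac{p}{g_c}(x_n)+\sum_cq_c-1+\sum_c\frac{2\beta+\kappa(\mu_c-\mu_0)^2}{2Nv_c}+O\Big(\frac{KL}N\Big).\tag{3}$$
Empty clusters are allowed here. Equality holds, with the same error term, for the *fitted code*, whose parameters are $(|S_c|/N,\tilde\mu_{S_c},\tilde v_{S_c})$.

The third step relaxes the memberships. Let $a_1,\dots,a_K$ be nonnegative functions with sum one. Their fitted code $(g_c)$ has the masses, means and variances of the measures $a_cp$. Define
$$D_K=\min_a\sum_c\mathbb E\big[a_c\log(p/g_c)\big].$$
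The density $a_cp/q_c$ is at most $1/q_c$, so
$$q_c^2/12\le v_c\le\mathbb EX^2/q_c .\tag{4}$$
Hence the objective is continuous on the compact set of attainable moments, and the minimum exists. For given memberships, the fitted code is the best normalized code. Thus $D_K$ is also the minimum of $\mathbb E\log(p/g)$ over normalized codes with at most $K$ components. At a minimizer, $a_c>0$ only where $g_c=g$, up to null sets.

The fourth step allows thin cells. We will see that such a cell costs
$$\gamma=\tfrac12\log(\pi e/6)\approx0.176$$
per unit mass, in addition to the weight it uses. For a code $h$ with $J$ components, put
$$F(h)=\mathbb E\min\{\log(p/h),\,1+\gamma\}+\sum_jq_j-1.$$
Let $D^*$ be the minimum of $F$ over the compact set $q_j\in[w_j/2,1]$, $|\mu_j-\theta_j|\le1$, $v_j\in[1/2,2]$.

Let $d_\Delta=\mathbb E\log(p/\max_jp_j)$. Then $D^*\le d_\Delta$, and $D_K\le d_\Delta$ for $K\ge J$. Also $d_\Delta\to0$ as $\Delta\to\infty$, and $d_\Delta=0$ when $J=1$.

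## III. Vanishing Gap

This section compares $R$ with $D_K$ and $D^*$. Constants may depend on $p$ and the prior. Lemmas III.2–III.4 hold almost surely for all large $N$. We start with the concentration inequality of [13].

**Lemma III.1 (Hoeffding).** If $Y_1,\dots,Y_N$ are independent and $|Y_n|\le B$, their average differs from its mean by more than $t$ with probability at most $2e^{-Nt^2/(2B^2)}$.

For a code $g$, let $g'$ be obtained by multiplying all weights by $1-1/N$ and adding the component $f_{0,2}/N$.

**Lemma III.2.** Let $\mathcal C$ have $K$ clusters and fitted code $g$, and put $W=\sum_S1/\tilde v_S$. Uniformly in $\mathcal C$,
$$R(\mathcal C)\ge\mathbb E\log(p/g')+\beta W/N-\tilde O\big(\sqrt{K/N}\big),\qquad \mathbb E\log(p/g')\ge D_{K+1}.$$

*Proof.* Consider all codes with $K$ components, weights in $[1/N,1]$, and parameters in the range (2). Since $f_{0,2}\ge cp$ and $g'\le C\sqrt N$, we have $|\log(p/g')|\le C(L+x^2)$. So the region $|x|>L$ contributes $o(1/N)$ to the expectation.

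Rounding the parameters to a grid of mesh $N^{-4}$ changes $\log g'$ by $o(1/N)$ on $[-L,L]$. The grid contains $N^{O(K)}$ codes. By Lemma III.1, a union bound and the Borel–Cantelli lemma, the sample average of $\log(p/g')$ is within $\tilde O(\sqrt{K/N})$ of its mean. This holds simultaneously for all these codes and all $K\le N$.

Now use equality in (3) and $g\le g'/(1-1/N)$. The last claim holds because $g'$ is normalized. ∎

**Lemma III.3.** $\min_{\mathcal C}R(\mathcal C)\le D^*+\tilde O(N^{-2/5})$.

*Proof.* Let $h$ attain $D^*$, and let $\Omega=\{\log(p/h)>1+\gamma\}$. A finite sum of terms $P_ie^{Q_i}$, with polynomials $P_i,Q_i$, either vanishes identically or has finitely many zeros. To see this, divide by $e^{Q_1}$, differentiate until the first term disappears, and use Rolle's theorem and induction. Hence $\Omega$ is a finite union of open intervals.

Cut $\Omega\cap[-L,L]$ into intervals $I$ with lengths $\ell\in[N^{-1/5},2N^{-1/5}]$. Give $I$ the component $g_I=P(I)f_{\mu_I,\ell^2/12}$, where $\mu_I$ is its midpoint. On $I$,
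$$p(x)/P(I)=\ell^{-1}\big[1+\psi'(\mu_I)(x-\mu_I)+O(L^2\ell^2)\big].$$
The linear term is odd about $\mu_I$, so $\mathbb E[\log(p/g_I)\mid X\in I]=\gamma+O(L^2\ell^2)$.

Assign the samples in $I$ to $g_I$, and each sample outside $\Omega$ to a maximal $h_j$. By Lemma III.1, the sample average in (3), together with $\sum_cq_c-1$, equals
$$\mathbb E[1_{\Omega^c}\log(p/h)]+(1+\gamma)P(\Omega)+\sum_jq_j-1+\tilde O(N^{-2/5})=D^*+\tilde O(N^{-2/5}).$$
There are $\tilde O(N^{1/5})$ components, and each adds $\tilde O(N^{-3/5})$ to the remaining terms. ∎

**Lemma III.4.** The MAP partition satisfies $K_N^3=\tilde O(1+W)$.

*Proof.* Sort its clusters into classes by the conditions
$$|S|\in[2^i,2^{i+1}),\qquad \sqrt{\tilde v_S}\in[\sigma,2\sigma),\qquad \tilde\mu_S\in[l\sigma,(l+1)\sigma),$$
where $i,l,\log_2\sigma$ are integers. Suppose a class has $r$ clusters of total size $m$, and merge them.

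Evaluating the minimum that defines the merged variance at one of their centers shows that this variance is at most $10\sigma^2$. In (1), the first term therefore gains at least $m\log(r/2)$, and the second loses at most $\frac m2\log10$. By (2), the other terms lose $O(m+L)$. Optimality and $m\ge r$ give $r=O(L)$.

For $s\le1$, clusters with $\tilde v_S\ge s^2$ occupy $\tilde O(1/s)$ classes. At most $s^2W$ clusters have $\tilde v_S<s^2$. Take $s=(1+W)^{-1/3}$. ∎

Clusters too small to affect these bounds are controlled by the next lemma.

**Lemma III.5.** Let $E_N$ be the event that $\Lambda(S)<(0.46N)^{|S|}\prod_{n\in S}p(x_n)$ for every nonempty $S$. Then $\mathbb P(E_N)\to1$.

*Proof.* Divide the parameter space into boxes $B$ given by
$$\sqrt v\in[e^{i\zeta},e^{(i+1)\zeta}),\qquad \mu-\mu_0\in\zeta e^{i\zeta}[l,l+1),\qquad i,l\in\mathbb Z .$$
By affine invariance, the functions $\bar f_B=\sup_Bf_{\mu,v}$ all have the same integral. Fix $\zeta$ so that it is at most $1.01$. We have $\Pi(B)\le Ce^{-c|i|-cl^2}$, so $\sum_B\Pi(B)^{1/3}<\infty$.

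Since $(m-1)!\le e(m/e)^m$, a violation by a set of size $m$ implies
$$1\le\alpha e^{1-m}\sum_B\Pi(B)\prod_{n=1}^N\max\Big\{1,\frac{m\bar f_B(x_n)}{0.46N\,p(x_n)}\Big\}.$$
Take cube roots, which are subadditive, and use $\max\{1,y\}^{1/3}\le1+4y/27$. Markov's inequality bounds the probability by
$$C\exp\Big(-\frac m3+\frac4{27}\cdot\frac{1.01}{0.46}\,m\Big)\le Ce^{-0.008m}.$$

This bound is summable and independent of $N$, so it remains to treat each fixed $m$. A violation then means that the samples in $S$ lie in $A_N=\{M\ge c_mN^m\prod p\}\subset\mathbb R^m$. The probability of this for some $S$ is at most $N^mP^{\otimes m}(A_N)\le c_m^{-1}\int_{A_N}M$. This tends to zero, because $M$ is a probability density and $A_N$ decreases to the empty set. ∎

## IV. The Population Problem

In this section asymptotic notation refers to $\Delta\to\infty$, and constants depend only on the weights. We first locate the main components.

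**Lemma IV.1.** Consider a sequence of normalized codes with $\mathbb E\log(p/g)\to0$, where either $J=1$ or $\Delta\to\infty$. Then the codes eventually contain $J$ components with $(q_j,\mu_j-\theta_j,v_j)\to(w_j,0,1)$.

*Proof.* From $\log y\le2(\sqrt y-1)$ we get
$$\mathbb E\log(p/g)\ge\int(\sqrt p-\sqrt g)^2+1-\int g .$$
So $\|p-g\|_1\to0$ and $\int(\sum_cg_c-g)\to0$. Partition the line into sets $A_c$ on which $g=g_c$. Then $\zeta=\sum_c\|g_c-p1_{A_c}\|_1\to0$.

Call $c$ good if its term in this sum is at most $\sqrt\zeta\,q_c$. The good components have total weight tending to one. For any sequence of good components, $\log(g_c/p)\to0$ in $f_{\mu_c,v_c}$-probability.

We can therefore find points $x,\ x\pm\sqrt{v_c}$ at all of which $\log(g_c/p)=o(1)$. The second difference of $\log g_c$ there is $-1$, and that of $\psi$ is at least $-v_c$. Hence $v_c\ge1-o(1)$, and $f_{\mu_c,v_c}$ is bounded.

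Outside a set of length $o(1)$ we have $p=(1+o(1))\max_jp_j$. So for some $j$, the quadratic $\log(g_c/p_j)$ is $o(1)$ on a set of $f_{\mu_c,v_c}$-probability at least $1/(2J)$. Its coefficients in the variable $(x-\mu_c)/\sqrt{v_c}$ must then tend to zero. This gives $(q_c,\mu_c-\theta_j,v_c)\to(w_j,0,1)$.

Two good components cannot share an index $j$, because $\int(\sum_cg_c-g)\to0$. Their total weight forces every $j$ to occur. ∎

Assume $J\ge2$ for the rest of the section. By Lemma IV.1, there is $\omega(\Delta)\to0$ such that every normalized code with $\mathbb E\log(p/g)\le2d_\Delta$ has $J$ components satisfying (A) below.

Given memberships $a_0,a_1,\dots,a_J$, let $h$ be the code fitted to $a_1,\dots,a_J$, and let $\eta=\mathbb Ea_0$. We call the memberships *admissible* if:

- **(A)** $\delta:=\max_j\big(|q_j-w_j|+|\mu_j-\theta_j|+|v_j-1|\big)\le\omega(\Delta)$;
- **(B)** for $j\ge1$, $a_j>0$ only where $h_j=h$, up to null sets;
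- **(C)** $\mathbb E[a_0\log(p/h)]\ge0.75\,\eta$.

Put $\epsilon=\phi(\Delta/2)$.

**Lemma IV.2.** For large $\Delta$, all admissible memberships satisfy $\delta=O(\Delta^2\epsilon)$ and
$$\log(p/h)(X)\le0.7+C\delta(1+\xi^2).\tag{5}$$
Moreover:

1. If $\rho>e^4$, then $v_1,v_J>1$ and $\sup_x\log(p/h)\le0.72$.
2. If $\rho<e^4$, then $\log(p/h)\ge3$ on a unit interval $I_0$ that depends only on $p$.

*Proof.* By (A),
$$|\log(h_j/p_j)(x)|\le C\delta\big(1+(x-\theta_j)^2\big).\tag{6}$$
At any point, all but the two nearest components are negligible. So the largest $p_j$ satisfies $p\le(2+o(1))p_j$. It also satisfies $(X-\theta_j)^2\le\xi^2+C$, because $p_j(X)\ge p_Z(X)$. This proves (5).

We next show that $a_0$ is negligible. When $|\xi|\le0.49\Delta$, (6) shows that $h_Z$ is the unique largest component. Then (B) gives $a_j=(1-a_0)1_{Z=j}$. Comparing moments of order at most two about $\theta_j$ yields
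$$\delta\le Ce^{-\Delta^2/9}+Cs,\qquad s:=\mathbb E[a_0(1+\xi^2)]\le C\eta\log(e/\eta).\tag{7}$$
The last bound is Jensen's inequality applied to $e^{\xi^2/4}$.

Condition (C) and (5) give $0.05\eta\le C\delta s$. If $\eta>0$, it follows that
$$0.05\le C\big(e^{-\Delta^2/9}+\eta\log(e/\eta)\big)\log(e/\eta).$$
Since $\eta=o(1)$, this forces $\log(1/\eta)\ge ce^{\Delta^2/9}$. In all cases, $s\le e^{-\Delta^3}$ and $\delta=O(e^{-\Delta^2/9})$.

Let $\tau=e^{-\Delta^2/10}$. On $|x|\le\Delta^2$, (6) now shows that $(h_j)$ and $(p_j)$ have the same maximizing index, except within $\tau$ of a crossing of adjacent $p_j$. Near those crossings $p=O(\epsilon)$. So the moments of $a_j$ equal those of the cell $\{p_j=\max_lp_l\}$ up to $O(\Delta^2\tau\epsilon)$. In particular $\delta=O(\Delta^2\epsilon)$.

We now compute $v_1$. Put $\lambda=\log(w_1/w_2)$, $y=\Delta/2+\lambda/\Delta$ and $z=\Delta-y$. The first cell ends at $\theta_1+y$, where
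$$b:=w_1\phi(y)=w_2\phi(z)=(1+o(1))\sqrt{w_1w_2}\,\epsilon .$$
Components beyond the second are negligible on this cell. The first two give
$$\int_{-\infty}^{\theta_1+y}\big((x-\theta_1)^2-1\big)(p_1+p_2)\,dx=b\Big[-y+z-2\Delta+\frac{\Delta^2}{\phi(z)}\int_z^\infty\phi\Big].$$
We have $\int_z^\infty\phi=\phi(z)\big(z^{-1}-z^{-3}+O(z^{-5})\big)$. So the bracket equals
$$\frac{y(y-z)}z-\frac{\Delta^2}{z^3}+O(\Delta^{-3})=\frac{2\lambda-8+o(1)}\Delta .$$
As $(\mu_1-\theta_1)^2=O(\Delta^4\epsilon^2)$, we obtain
$$v_1-1=\sqrt{w_2/w_1}\,\big(2\lambda-8+o(1)\big)\,\epsilon/\Delta .\tag{8}$$
The mirror formula holds for $v_J$.

As a quadratic in $x-\theta_1$, the function $\log(h_1/p_1)$ has leading coefficient $(1-1/v_1)/2$. Its other coefficients are $O(\Delta^2\epsilon)$.

If $\rho>e^4$, the leading coefficient is at least $c\epsilon/\Delta$. The minimum of the quadratic is then at least $-O(\Delta^5\epsilon)$. So $\log(p/h)\le o(1)$ for $x\le\theta_1$, and likewise for $x\ge\theta_J$. Between these points we use (5).

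If $\rho<e^4$, we may assume $\lambda<4$ by symmetry. Let $r=\epsilon^{-2/3}$ and $I_0=[\theta_1-r-1,\theta_1-r]$. On $I_0$,
$$\log\frac{h_1}{p_1}\le-\frac{c\epsilon r^2}\Delta+O(\Delta^2\epsilon r),\qquad \log\frac{h_j}{p_1}\le-\Delta r+O(\Delta^2\epsilon r^2)\quad(j\ge2).$$
Both bounds tend to $-\infty$. ∎

The next lemma shows that a distant cell always costs more than thin cells would.

**Lemma IV.3.** Let $\Delta$ be large and $0\le a\le1$. Suppose that $ap$ has mass $q>0$, mean $\mu$ and variance $v$, with $\mu^2+v\ge\epsilon^{-1/2}$. Then
$$\mathbb E\big[a\log\big(p/(qf_{\mu,v})\big)\big]\ge q\big(\gamma+\min\{1,v\}\big).$$

*Proof.* We must show that
$$\Psi:=q^{-1}\mathbb E[a\log(p/q)]+\tfrac12\log(12v)\ge\min\{1,v\}.$$
The Jensen bound in (7) gives $\log(1/q)\ge c\epsilon^{-1/2}$. Hence $q\le p/\Delta$ on $[\theta_1-\Delta,\theta_J+\Delta]$. Outside this interval, the tail probability beyond $x$ is at most $p(x)/\Delta$.

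Let $T$ be the distribution function of $X$, and let $\log^+=\max\{\log,0\}$. We have shown that
$$\log(q/p)\le-\log\Delta+\log^+(q/T)+\log^+\big(q/(1-T)\big).$$
Each of the last two terms has expectation $q$, since $T(X)$ is uniform. So $\Psi\ge\log\Delta-2+\frac12\log(12v)$, which is at least one when $v\ge34/\Delta^2$.

Now let $v<34/\Delta^2$. Then $|\mu|\ge\epsilon^{-1/4}/2$. We treat $\mu>0$, as the other case is symmetric. Put $r=-\psi'(\mu)\ge\mu-\theta_J$ and $A=p(\mu)/q$.

The function $\psi$ is concave on $[\theta_J,\infty)$, because $\operatorname{Var}(\theta_Z\mid X=x)=o(1)$ there. For $x\le\theta_J$, its tangent at $\mu$ is at least $(\mu-\theta_J)^2/2-C>0>\psi(x)$. So the tangent lies above $\psi$ everywhere. The centered density $u(x)=(ap)(\mu+x)/q$ therefore satisfies $u\le Ae^{-rx}$. Also, $\psi''\ge-1$ gives
$$\Psi\ge\log A+\tfrac12\log(12v)-v/2 .\tag{9}$$

Among densities bounded by $Ae^{-rx}$, the restriction of $Ae^{-rx}$ to a right half-line has the largest mean. Sliding an interval of unit mass to the left, we find a density $u_0=Ae^{-rx}1_{[x_0,x_1]}$ with mean zero. If $x_1=\infty$, then $u=u_0$. Otherwise we integrate $(u-u_0)(x-x_0)(x-x_1)\ge0$. In either case $u_0$ has variance $v_0\le v$.

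The entropy of $u_0$ is $-\log A$. Put $t=r(x_1-x_0)$ and $\chi(t)=\log\int_{-1/2}^{1/2}e^{tx}dx$. By scaling,
$$\log A+\tfrac12\log(12v_0)=G(t):=\tfrac12\log(12\chi'')-\chi+t\chi'.$$
Direct calculation gives $G(0)=0$ and
$$G'=-\frac{\chi''}2\Big(\frac1{\chi''}-t^2\Big)',\qquad \frac1{\chi''}-t^2=\frac{t^4}{2\cosh t-2-t^2}=\Big(\frac1{12}+\frac{t^2}{360}+\cdots\Big)^{-1}.$$
The series has positive coefficients. So $G$ is strictly increasing, with $G(t)\sim t^2/60$ near zero. Hence $G(t)\ge c\min\{1,r^2v_0\}$, including when $t=\infty$.

Considering the cases $v_0\ge v/2$ and $v_0<v/2$ separately, we get
$$\log A+\tfrac12\log(12v)=G(t)+\tfrac12\log(v/v_0)\ge c\min\{1,r^2v\}.$$
Since $r\to\infty$ and $v\to0$, (9) gives $\Psi\ge v$. ∎

**Lemma IV.4.** For large $\Delta$, we have $D_K\ge D^*$ for all $K$. If $\rho<e^4$, there is also $c_\Delta>0$ such that $D_K\ge D^*+c_\Delta/K^2$ for all $K$.

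*Proof.* By monotonicity we may assume $K\ge J$. Take a minimizer for $D_K$. It has $J$ main components satisfying (A) and (B), and these form a code $h$. Call the other components extra, and let $a_0$ be the sum of their memberships.

Delete one extra component $c$, assign its membership to $h$, and divide the remaining weights by $1-q_c$. Optimality gives
$$\mathbb E[a_c\log(g_c/h)]\ge-\log(1-q_c)\ge q_c.$$
Also $\mathbb E[a_c\log(g_c/p)]\le\int a_c(g_c-p)\le0$. Thus $\mathbb E[a_c\log(p/h)]\ge q_c$.

Summing over $c$ proves (C), so Lemma IV.2 applies. The same inequality, with (5) and $\delta=O(\Delta^2\epsilon)$, gives $\mu_c^2+v_c\ge\epsilon^{-1/2}$ for every extra component. By Lemma IV.3 and (4),
$$D_K\ge\mathbb E[(1-a_0)\log(p/h)]+\gamma\eta+\sum_{c\text{ extra}}q_c^3/12 .$$
Subtract $F(h)=\mathbb E\min\{\log(p/h),1+\gamma\}-\eta$, which is at least $D^*$. This gives
$$D_K-D^*\ge\mathbb E\big[(1-a_0)\max\{\log(p/h)-1-\gamma,0\}\big]+\frac{\eta^3}{12K^2}\ge0 .$$
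If $\rho<e^4$, the first term is at least $P(I_0)-\eta$. The sum is then at least $P(I_0)^3/(96K^2)$. ∎

## V. Number of Clusters

We now let $N\to\infty$. Either $J=1$, or $\Delta$ is fixed and large enough for Section IV. In both cases $D_K\ge D^*$ for all $K$, since $D_K\ge0\ge D^*$ when $J=1$.

**Lemma V.1.** Almost surely $K_N=\tilde O(N^{1/5})$, and the fitted code of the MAP partition satisfies $\mathbb E\log(p/g')\le D^*+\tilde O(N^{-2/5})$. If $J\ge2$ and $\rho<e^4$, then also $K_N\ge N^{1/5}L^{-C}$ for large $N$.

*Proof.* Lemmas III.2 and III.3 give
$$\big[\mathbb E\log(p/g')-D^*\big]+\beta W/N\le\tilde O\big(N^{-2/5}+\sqrt{K_N/N}\big).\tag{10}$$
The bracket is at least $D_{K_N+1}-D^*\ge0$. By Lemma III.4, $K_N^3=\tilde O(N^{3/5}+\sqrt{NK_N})$. Hence $K_N=\tilde O(N^{1/5})$, and the right side of (10) is $\tilde O(N^{-2/5})$. When $\rho<e^4$, the bracket is at least $c_\Delta/(K_N+1)^2$ by Lemma IV.4, which gives the lower bound. ∎

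**Lemma V.2.** If $J=1$ or $\rho>e^4$, then $\mathbb P(K_N=J)\to1$.

*Proof.* By Lemma III.5, it suffices to show that almost surely the event $E_N\cap\{K_N\ne J\}$ occurs only finitely often. Suppose it occurs along a subsequence.

Lemmas V.1 and IV.1 provide $J$ main clusters $B_1,\dots,B_J$ of sizes proportional to $N$. Let $U$ be the union of the other clusters. It is nonempty.

Given a main cluster of size $m$, the posterior mean of $\log f_{\mu,v}(x)$ is $\log f_{\tilde\mu,v'}(x)-O(1/m)$, uniformly in $x$. Here $v'=m\tilde v/(m+2\nu)$. Let $h^N$ be the code with components $h_j^N=(|B_j|/N)f_{\tilde\mu_j,v'_j}$. For $U_j\subset U$, Jensen's inequality gives
$$\Lambda(B_j\cup U_j)/\Lambda(B_j)\ge\prod_{n\in U_j}Nh^N_j(x_n)\,e^{-O(1/N)}.$$
Move every sample of $U$ to a main cluster with maximal $h_j^N$. This cannot increase $Q$. Since $E_N$ holds and $\log(1/0.46)>0.776$, we get
$$\sum_{n\in U}\log(p/h^N)(x_n)\ge0.77\,|U|.\tag{11}$$

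First let $J=1$, so that $|U|=o(N)$. Put $\xi_n=x_n-\theta_1$ and $s=\sum_{n\in U}(1+\xi_n^2)$. The moments of the whole sample have error $\tilde O(N^{-1/2})$. The parameters of $h^N$ therefore have error $\tilde O(N^{-1/2})+O(s/N)$.

As in (6), the left side of (11) is at most $\tilde O(N^{-1/2})s+Cs^2/N$. We have $s=O(L^2|U|)$. By the Cauchy–Schwarz inequality and bounded empirical eighth moments,
$$\frac{s^2}N\le|U|\cdot\frac1N\sum_{n\in U}(1+\xi_n^2)^2=o(|U|).$$
This contradicts (11).

Now let $\rho>e^4$. Give each sample mass $1/N$. The empirical measures of $U,B_1,\dots,B_J$ sum to a measure that converges weakly to $P$ and has bounded fourth moments. Along a further subsequence, they converge to $a_0P,\dots,a_JP$ against all continuous functions of at most quadratic growth. The parameters of $h^N$ converge to those of the fitted code $h$.

These memberships are admissible. Condition (A) follows from Lemmas V.1 and IV.1, and (C) follows from (11). For (B), reassign the samples of the main clusters to their maximal main fitted components. By (3) and optimality, the resulting gain in the sample average is $O(K_NL/N)\to0$. Hence $\sum_{j\ge1}\mathbb E[a_j\log(h/h_j)]=0$.

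Lemma IV.2 now gives $\sup\log(p/h)\le0.72$ and $v_1>1$. The strict inequality makes $p/h^N$ tend to zero as $|x|\to\infty$, uniformly for large $N$. On bounded sets, $\log h^N\to\log h$ uniformly. So $\sup\log(p/h^N)\le0.75$ eventually, which again contradicts (11). ∎

Together, the two lemmas prove our main result.

**Theorem V.3.** Fix the weights $w_1,\dots,w_J$. There is $\Delta_0$, depending only on them, such that the following hold for all $\Delta\ge\Delta_0$ and all hyperparameters.

1. If $J=1$, or if $J\ge2$ and $\rho>e^4$, then $\mathbb P(K_N=J)\to1$.
2. If $J\ge2$ and $\rho<e^4$, in particular if $J=2$, then almost surely, for all large $N$,
$$N^{1/5}(\log N)^{-C}\le K_N\le N^{1/5}(\log N)^{C}.$$

The lower bound is not special to the Dirichlet process. If $K_N\le N^{1/5}$, then (10) and Lemma IV.4 give it directly, and (10) uses the partition prior only through (3). It therefore holds whenever the log prior is $\sum_S|S|\log(|S|/N)+O(K\log N)$. By Stirling's formula, this includes Pitman–Yor priors and mixtures of finite mixtures [14] with a Poisson or geometric number of components.

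## VI. Numerical Example

The following calculation illustrates the mechanism. It is not a simulation, and we do not claim that this separation exceeds $\Delta_0$.

Take two equal weights and $\Delta=4$, and cut at the midpoint. Each half has variance $0.932$, and its mean moves outward by $0.017$. At distance $u$ beyond either true mean,
$$\log(p/h)\approx0.0366u^2-0.0182u-0.035 .$$
Thin cells become cheaper when this exceeds $1+\gamma\approx1.176$, which happens at $u\approx6.0$. That region has probability about $10^{-9}$.

The region moves outward very quickly as $\Delta$ grows. Theorem V.3 is thus a statement about consistency, and the growth it describes may require extremely large samples.

## VII. Conclusion

The MAP partition of the standard Dirichlet process Gaussian mixture is inconsistent for the number of components, however well they are separated. For equally spaced, well separated components with a common variance, the count is either correct or of order $N^{1/5}$ up to logarithmic factors. The weight ratio $e^4$ divides the two cases.

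The exponent comes from balancing two costs. Using only $K$ cells adds at least order $K^{-2}$ to the redundancy, while the prior charges about $K^3/N$ for their small variances. We have not treated the boundary case $\rho=e^4$, unequal spacings or variances, or the exponent in higher dimensions.
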